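\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon_\star}
\newcommand{\nuTI}{\nu_\star^{Q,\mathrm{TI}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Short Proof of the Sampling Guarantee for\\
Nuclear Norm-Regularized Bayesian Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
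Bayesian matrix completion with a nuclear-norm prior and unknown noise precision leads to a posterior that is nonsmooth and not log-concave. \citet{Tolbert} showed that random-walk Metropolis combined with thermodynamic integration samples it in polynomial time, with explicit total-variation and Wasserstein bounds. We give a shorter proof of these bounds for the same sampler, with no constant made worse. The main observation is that the cumulant generating function of the Monte Carlo noise is a Taylor remainder of the log-partition function being estimated. One variance bound and Jensen's inequality then control the effect of the noise, which never has to be bounded uniformly over the grid. The mixing bound, previously imported from the theory of conductance profiles, is derived directly from Gaussian isoperimetry. As a by-product, the step count in total variation improves by a factor of the number of observed entries.
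\end{abstract}

\section{Introduction}

A Bayesian version of nuclear-norm matrix completion attaches uncertainty to the missing entries, provided that one can draw from its posterior. For a fixed noise precision this is a strongly log-concave sampling problem, but a prior on the precision destroys log-concavity. \citet{Tolbert} deals with this by estimating the posterior of the precision on a grid, drawing a precision from the estimate, and then drawing the matrix conditionally. Theorems~1 and~2 of that paper bound the distance from the output to the true posterior.

The original proof bounds the largest error of the estimated log marginal likelihood over the grid. This takes two martingales, Doob's inequality, and a variance bound under the law of the inexact chains, which in turn rests on a fourth-moment estimate. The error is then carried to the matrix by a separate transport inequality for each metric, and the chain length is taken from a general mixing theorem of \citet{ALPW}. We show that these steps can be dispensed with.

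\paragraph{Contributions.}
\begin{itemize}
\item \emph{Thermodynamic integration without uniform control of the noise} (Lemma~\ref{lem:TI}). We couple the chains to exact draws, for which Jensen's inequality bounds the expected Kullback--Leibler error of the precision posterior in one line. The mean and variance of the residual sum of squares are the only moments used.
\item \emph{Mixing without conductance} (Appendix~\ref{app:mix}). Overlap of the transition kernels gives a pointwise inequality for functions. Gaussian isoperimetry, applied to level sets, turns it into a lower bound on the Dirichlet form. No three-set inequality, conductance profile or Cheeger inequality is needed.
\item \emph{One argument for both metrics} (Theorems~\ref{thm:TV} and~\ref{thm:W1}). Both theorems are cases of a single covariance estimate. The same estimate saves a factor $N$ in the total-variation complexity (Corollary~\ref{cor:TV}).
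\end{itemize}
We assume no lemma of \citet{Tolbert} and no mixing theorem. The external inputs are Pinsker's inequality and three classical facts about strongly log-concave measures, stated in Section~\ref{sec:background}. The original proof also relies on all four.

\paragraph{Notation.}
The data are $N\ge1$ entries of an $n_1\times n_2$ matrix $\bm Y$, where $n_1\le n_2$. They are marked by a zero--one mask $\bm\Omega$, and $\bm X\circ\bm\Omega$ is $\bm X$ with all other entries set to zero. Each observation equals the corresponding entry of a latent matrix $\bm L$ plus independent $\mathcal N(0,1/\tau)$ noise. We identify matrices with vectors in $\mathbb R^d$, $d=n_1n_2$, and write $|\cdot|$ for the Frobenius norm, which also defines $W_1$. Variance is denoted by $\V$, the standard normal distribution function by $\Phi$, and $\TV(\rho,\rho'):=\sup_{\mathcal A}|\rho(\mathcal A)-\rho'(\mathcal A)|$. For a vector $x$, we put $\osc x:=\max_q x_q-\min_q x_q$, and $\softmax x$ is the probability vector proportional to $(e^{x_q})_q$.

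\section{Background and related work}\label{sec:background}

Thermodynamic integration is a standard way to estimate normalizing constants \citep{GM}. \citet{PSW} prove consistency of a different grid-based estimator of the marginal likelihood, and \citet{LST} bound the Hellinger error of a posterior by moments of a random error in its log-likelihood. Our treatment of the noise is in the spirit of the latter. The model, the sampler and the division of its error into four sources come from \citet{Tolbert}. So do the quantities $R_1$, $L_f$ and $u_0$ below and, up to a refinement, Lemma~\ref{lem:moments}. We reprove what we use.

For the chains, the overlap estimate in Lemma~\ref{lem:point} follows \citet{ALPW} and its nonsmooth extension by \citet{LT}. The iteration in Lemma~\ref{lem:mix} is the spectral-profile argument of \citet{GMT}, as used by \citet{ALPW}. To connect the two, we use a pointwise gradient in the sense of \citet{Haj} and a level-set argument modeled on those for vertex expansion \citep{Alon,BHT}. \citet{AP} also avoid conductance, by using a smoothing kernel to transfer Poincar\'e inequalities from the Langevin diffusion. A spectral gap alone, however, gives a chain length logarithmic in the initial divergence, whereas the theorems here require a doubly logarithmic one.

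The classical facts concern a probability measure $\pi$ with density proportional to $e^{-G}$ with respect to $\mathcal N(x_0,\Sigma)$, where $G:\mathbb R^d\to\mathbb R$ is convex and $0\prec\Sigma\preceq m^{-1}I$:
\begin{align}
\V_\pi[g]&\le\E_\pi\langle\Sigma\nabla g,\nabla g\rangle
&&\text{for locally Lipschitz }g\in L^2(\pi),\label{eq:BL}\\
\pi(\mathcal A_r)&\ge\Phi\big(\Phi^{-1}(\pi(\mathcal A))+r\sqrt m\big)
&&\text{for Borel }\mathcal A\text{ and }r>0,\label{eq:iso}\\
\log\E_\pi e^{g}&\le\E_\pi g+\ell^2/(2m)
&&\text{for $\ell$-Lipschitz }g.\label{eq:conc}
\end{align}
Here $\mathcal A_r$ is the open $r$-neighborhood of $\mathcal A$. These are the inequality of \citet{BrL}, the Gaussian isoperimetric inequality of \citet{BaL}, and Gaussian concentration \citep{Led}. None requires $G$ to be smooth.

\section{The prior}

Fix $\lambda,B>0$ and $0<\tau_{\min}<\tau_{\max}$. Under the prior, $\tau$ has density proportional to $1/\tau$ on $[\tau_{\min},\tau_{\max}]$ and, independently, $\bm L\sim\mu_0$. Here, for $t\ge0$,
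\[
\mu_t\propto e^{-V_t},\qquad
V_t(\bm L):=\frac{\|\bm L\|_*}{\lambda}+\frac{|\bm L|^2}{B}+\frac t2R(\bm L),\qquad
R(\bm L):=|(\bm L-\bm Y)\circ\bm\Omega|^2,
\]
and $\|\cdot\|_*$ is the nuclear norm. Thus $\mu_t$ is the posterior of $\bm L$ given $\tau=t$. Let $\mu_t^0$ be the Gaussian obtained by deleting the nuclear norm from $V_t$. It has mean $\frac{Bt}{Bt+2}\bm Y\circ\bm\Omega$ and independent entries, of variance $(2/B+t)^{-1}$ where observed and $B/2$ elsewhere. Hence \eqref{eq:BL}--\eqref{eq:conc} apply to both $\mu_t$ and $\mu_t^0$ with $m=2/B$.

\subsection{Random-walk Metropolis}
The chain at precision $t$ starts from $\mu_t^0$. From $x$ it proposes $z\sim\mathcal N(x,\sigma(t)^2I)$, moves there with probability $\alpha(x,z):=\min\{1,e^{V_t(x)-V_t(z)}\}$, and otherwise stays at $x$. Its law after $k$ steps is $\mu_t^k$. We run it for $K(t)$ steps, with $\sigma(t)$ and $K(t)$ as in Table~\ref{tab:values}.

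\subsection{Discretizing the precision}
Cut $[\log\tau_{\min},\log\tau_{\max}]$ into $Q$ cells of equal length $\delta$. Their midpoints $s_1<\dots<s_Q$ define the grid $\tau_q:=e^{s_q}$, and we regard probability vectors of length $Q$ as laws on this grid. For $y\in\mathbb R^Q$, let $Ty$ be the vector of cumulative trapezoid sums,
\[
(Ty)_q:=\sum_{i<q}\frac{y_i+y_{i+1}}2\,(\tau_{i+1}-\tau_i).
\]

\section{The posterior}\label{sec:posterior}

Define the log-partition function and the log marginal likelihood by
\[
\varphi(t):=\log\E_{\mu_0}e^{-tR/2},\qquad \Lambda(t):=\frac N2\log t+\varphi(t).
\]
The posterior $\nu_\star$ of $\tau$ has density proportional to $e^{\Lambda(t)}/t$ on $[\tau_{\min},\tau_{\max}]$, and the posterior of $\bm L$ is $\Pi:=\int\mu_t\,\nu_\star(\dd t)$. Tolbert's sampler has two stages.
\begin{enumerate}
\item For $i\le Q$ and $j\le M$, draw $\bm L_{ij}\sim\mu_{\tau_i}^{K(\tau_i)}$ from independent chains, and set
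\[
\widehat f_i:=\frac N{2\tau_i}-\frac1{2M}\sum_{j=1}^M R(\bm L_{ij}),\qquad
\nuTI:=\softmax(T\widehat f).
\]
\item Draw $\tau\sim\nuTI$ and return a fresh draw from $\mu_\tau^{K(\tau)}$.
\end{enumerate}
For a law $\nu$ on the grid, write $\widehat\Pi[\nu]:=\int\mu_t^{K(t)}\nu(\dd t)$. The output has law $\widehat\Pi[\nuTI]$ given the first stage, and law $\widehat\Pi[\E\nuTI]$ unconditionally.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\caption{Auxiliary quantities, for integers $Q,M\ge1$ and a chain accuracy $\eps\in(0,\sqrt8)$}
\label{tab:values}
\begin{tabular}{lll}
\toprule
Symbol & Role & Value\\
\midrule
$\sigma(t)$ & Step size & $\big(4\sqrt d\,\max\{\sqrt{n_1}/\lambda,\sqrt{2/B+t}\}\big)^{-1}$\\
$\gamma(t)$ & Mixing rate & $2\sigma(t)^2/B$\\
$A(t)$ & Bound on $\E_{\mu_t^0}|\bm L|^2$ & $\frac{Bd}2+\big(\frac{Bt}{Bt+2}\big)^2|\bm Y\circ\bm\Omega|^2$\\
$u_0(t)$ & Bound on $\chi^2(\mu_t^0\|\mu_t)$ & $\exp\big(\sqrt{n_1A(t)}/\lambda+Bn_1/(4\lambda^2)\big)-1$\\
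$\bar u_0(t)$ & & $\max\{u_0(t),8\}$\\
$K(t)$ & Chain length & any integer $\ge2+\frac{7500}{\gamma(t)}\big[2\log\log_4\frac{\bar u_0(t)}2+\log_4\frac8{\eps^2}\big]$\\
\midrule
$R_1$ & Bound on $\E_{\mu_t}R$ & $|\bm Y\circ\bm\Omega|^2+NB/2$\\
$v$ & Bound on $\V_{\mu_t}[R]$ & $2BR_1$\\
$S$ & Bound on $|t\Lambda'(t)|$ & $(N+\tau_{\max}R_1)/2$\\
$L_f$ & Bound on $|\Lambda''(t)|$, $t\ge\tau_1$ & $N/(2\tau_1^2)+BR_1/2$\\
$\delta$ & Cell length & $\log(\tau_{\max}/\tau_{\min})/Q$\\
$D$ & Grid diameter & $\tau_Q-\tau_1$\\
$\Delta$ & Bound on $\tau_{i+1}-\tau_i$ & $\tau_Q(e^\delta-1)$\\
\midrule
$\mathcal T$ & Error on the grid & $\frac{S^2\delta^2}{16}+\frac{L_f\Delta D}8+\frac14\sqrt{v\Delta D/M}+\frac{D\sqrt v\,\eps}8$\\
$\mathcal W$ & Error in the precision & $\tau_{\max}\delta/2+D\mathcal T$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:TV}
For all $\bm Y$ and $\bm\Omega$, with the quantities of Table~\ref{tab:values},
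\[
\TV\big(\Pi,\widehat\Pi[\E\nuTI]\big)\le\frac{\eps}2+\sqrt{\frac{BR_1}8}\,\mathcal W .
\]
For each $p\in(0,1)$, the first stage has probability at least $1-p$ of producing a $\nuTI$ with
\[
\TV\big(\Pi,\widehat\Pi[\nuTI]\big)\le\frac{\eps}2+\sqrt{\frac{BR_1}8}\,\frac{\mathcal W}p .
\]
\end{theorem}

\begin{theorem}\label{thm:W1}
In the same setting,
\[
W_1\big(\Pi,\widehat\Pi[\E\nuTI]\big)\le\sqrt{\frac B2}\,\eps+\frac{B\sqrt{R_1}}2\,\mathcal W .
\]
For each $p\in(0,1)$, the first stage has probability at least $1-p$ of producing a $\nuTI$ with
\[
W_1\big(\Pi,\widehat\Pi[\nuTI]\big)\le\sqrt{\frac B2}\,\eps+\frac{B\sqrt{R_1}}2\,\frac{\mathcal W}p .
\]
\end{theorem}

\begin{remark}[Comparison with the original statements]
\citet{Tolbert} uses the same $\sigma(t)$ and $u_0(t)$, and derives the chain length for the same range of $\eps$. In our notation that length is
\[
K(t)\ge2+\frac{4096\,e^{17/8}}{(0.958357)^2\,\gamma(t)}
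\Big[4\log\log_4\frac{\bar u_0(t)}2+\log_4\frac8{\eps^2}\Big].
\]
The numerical factor exceeds $37000$, so every such $K(t)$ is allowed by Table~\ref{tab:values}. The original bounds have $\sqrt B$ in place of $\sqrt{B/2}$ and, in place of $\mathcal W$,
\begin{align*}
\mathcal W_1={}&\tau_{\max}(e^\delta-1)
+\frac{D\delta^2}{16}\Big(S^2+\frac{\tau_{\max}R_1}6+\frac{\tau_{\max}^2R_2}{12}\Big)\\
&+\frac{L_f\Delta D^2}8+\frac D2\sqrt{\frac{\widehat V\Delta D}M}
+\frac{D^2}4\sqrt{\widetilde R_2}\,\eps ,
\end{align*}
where $R_2\ge0$, and each of $\widehat V$ and $\widetilde R_2$ is defined as $2BR_1$ plus a nonnegative term. Thus $\mathcal W\le\mathcal W_1$ term by term, and Theorems~\ref{thm:TV} and~\ref{thm:W1} imply Tolbert's Theorems~1 and~2.
\end{remark}

Appendix~\ref{app:mix} shows that each chain has $\chi^2$-divergence at most $\eps^2$ from its target, and nothing else about the chains is used afterwards. Appendix~\ref{app:TI} bounds the error of $\nuTI$, and Appendix~\ref{app:proofs} deduces the theorems and the following step counts.

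\begin{corollary}\label{cor:TV}
Suppose that $\tau_{\min}$, $\tau_{\max}$ and $B$ are $\Theta(1)$, that $\lambda=\Theta(n_1^a)$ for a fixed real $a$, and that $|\bm Y\circ\bm\Omega|^2=O(N)$. For $\eta\in(0,1)$, the law of the output can be brought within $\eta$ of $\Pi$ in total variation with
\[
\widetilde O\big(N\,n_1n_2\max\{n_1^{1-2a},1\}/\eta^2\big)
\]
Metropolis steps.
\end{corollary}

\begin{corollary}\label{cor:W1}
Under the same assumptions, $\widetilde O(N^2n_1n_2\max\{n_1^{1-2a},1\}/\eta^2)$ steps give accuracy $\eta$ in $W_1$, for the matrix and hence for each entry.
\end{corollary}

The corresponding counts in \citet{Tolbert} have $N^2$ in both cases.

\appendix

\section{A chi-squared mixing bound}\label{app:mix}

\subsection{Setup}
Fix $t$, drop it from the notation, and put $\pi:=\mu_t$ and $m:=2/B$. The potential $V$ is a quadratic with Hessian at most $\beta I$, where $\beta:=m+t$, plus the function $G:=\|\cdot\|_*/\lambda$, which is $\ell$-Lipschitz for $\ell:=\sqrt{n_1}/\lambda$. The choice of $\sigma$ gives
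\begin{equation}\label{eq:step}
\beta\sigma^2d\le\tfrac1{16},\qquad \ell\sigma\sqrt d\le\tfrac14,\qquad \gamma=m\sigma^2\le\tfrac1{16}.
\end{equation}
Let $q_x$ be the proposal density at $x$, and let $P$ be the transition kernel, which is $\pi$-reversible. We write $\|\cdot\|$ for the norm of $L^2(\pi)$ and
\[
\mathcal E(f):=\langle f,(I-P)f\rangle_{L^2(\pi)}=\frac12\iint(f(z)-f(x))^2P(x,\dd z)\,\pi(\dd x).
\]

\subsection{From overlap to the Dirichlet form}

\begin{lemma}\label{lem:point}
For every Borel $f\in L^2(\pi)$ there is $g:\mathbb R^d\to[0,\infty]$ with $\|g\|^2=12\,\mathcal E(f)$ and
\[
|f(x)-f(y)|\le g(x)+g(y)\qquad\text{whenever }|x-y|\le\sigma/3 .
\]
\end{lemma}

\begin{proof}
For all $x$ and $\xi$ we have $V(x+\xi)+V(x-\xi)-2V(x)\le\beta|\xi|^2+2\ell|\xi|$. One of the two proposals $x\pm\xi$ is therefore accepted with probability at least $1-\beta|\xi|^2/2-\ell|\xi|$. Averaging over $\xi\sim\mathcal N(0,\sigma^2I)$ and using \eqref{eq:step},
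\[
\int\alpha(x,z)q_x(z)\,\dd z\ge\tfrac12\big(1-\tfrac1{32}-\tfrac14\big)>\tfrac13 .
\]
Let $|x-y|\le\sigma/3$, labeled so that $V(x)\le V(y)$. Then $\alpha(x,\cdot)\le\alpha(y,\cdot)$, so both $P(x,\cdot)$ and $P(y,\cdot)$ dominate the measure $\omega(\dd z):=\alpha(x,z)\min\{q_x(z),q_y(z)\}\,\dd z$. By Pinsker's inequality, its mass is at least
\[
\frac13-\TV(q_x,q_y)\ge\frac13-\frac{|x-y|}{2\sigma}\ge\frac16 .
\]
Take $g(x)^2:=6\int(f(z)-f(x))^2P(x,\dd z)$. The claim follows from the triangle inequality in $L^2(\omega)$, applied to $f(x)-f(y)=(f(x)-f(z))+(f(z)-f(y))$.
\end{proof}

\begin{lemma}\label{lem:FK}
Let $0<p\le1/2$ and $\gamma\log(2/p)\le1$. If $f\in L^2(\pi)$ is nonnegative and $\pi(f>0)\le p$, then
\[
\mathcal E(f)\ge\frac{\gamma}{7500}\log(2/p)\,\|f\|^2 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1 (small sets expand).}
Put $\theta:=\frac16\sqrt{\gamma\log(2/p)}\le\frac16$ and $r:=\sqrt\gamma/3\le\frac1{12}$. Let $0<\pi(\mathcal A)\le p$, and write $\pi(\mathcal A)=\Phi(-b)$ with $b\ge0$. For a standard normal $Z$, the function $H(b):=\E[Z\mid Z>b]=-\frac{\dd}{\dd b}\log\Phi(-b)$ is increasing and exceeds both $b$ and $0.79$. Hence
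\[
\log(2/p)\le\log4+\int_0^bH\le\log4+H(b)^2\le\big(1.8H(b)\big)^2 ,
\]
and so $rH(b)-r^2/2\ge0.9\,rH(b)\ge\theta$. By \eqref{eq:iso} and Jensen's inequality,
\begin{equation}\label{eq:expand}
\pi(\mathcal A_{\sigma/3})\ge\Phi(r-b)=\Phi(-b)\,\E\big[e^{rZ-r^2/2}\,\big|\,Z>b\big]\ge e^\theta\pi(\mathcal A).
\end{equation}

\textbf{Step 2 (level sets).}
Take $g$ from Lemma~\ref{lem:point}. For $s>0$, the set $\{f-g>s\}$ has measure at most $p$, and its $\sigma/3$-neighborhood lies in $\{f+g>s\}$. Thus $\pi(f+g>s)\ge e^\theta\pi(f-g>s)$ by \eqref{eq:expand}. Integrating against $2s\,\dd s$ gives
\[
\|f\|+\|g\|\ge\|f+g\|\ge e^{\theta/2}\|(f-g)_+\|\ge e^{\theta/2}\big(\|f\|-\|g\|\big).
\]
Therefore $\|g\|\ge\tanh(\theta/4)\|f\|\ge0.24\,\theta\|f\|$. Square this and divide by $12$.
\end{proof}

\subsection{Assembling the mixing bound}

\begin{lemma}\label{lem:mix}
We have $\chi^2(\mu_t^{K(t)}\|\mu_t)\le\eps^2$.
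\end{lemma}

\begin{proof}
Let $f_k:=\dd\mu_t^k/\dd\pi=P^kf_0$ and $\chi_k:=\chi^2(\mu_t^k\|\pi)=\|f_k\|^2-1$.

\textbf{Step 1 (the start).}
With expectations under $\mu_t^0$, we have $1+\chi_0=\E e^G\,\E e^{-G}$. Applying \eqref{eq:conc} to both factors gives $\chi_0\le e^{\ell^2/m}$. Applying it to the first factor only, with $G\ge0$ and $\E G\le\ell\sqrt{A(t)}$, gives $\chi_0\le u_0$.

\textbf{Step 2 (one move).}
The operator $P$ is positive semidefinite \citep{Bax}. Indeed, rejections contribute a nonnegative term to $\langle f,Pf\rangle$, and accepted moves contribute
\[
\iint f(x)f(z)\min\{\pi(x),\pi(z)\}\,q_0(z-x)\,\dd x\,\dd z
=\int_0^\infty\big\langle f\bm1_{\pi>s},\,q_0*(f\bm1_{\pi>s})\big\rangle_{L^2(\dd x)}\,\dd s ,
\]
which is nonnegative because $q_0$ has a positive Fourier transform. So $P^2\preceq P$, and
\[
\chi_k-\chi_{k+1}=\langle f_k,(I-P^2)f_k\rangle\ge\mathcal E(f_k)\ge0 .
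\]

\textbf{Step 3 (down to $8$).}
Put $c:=\gamma/7500$. Suppose $\chi_k>8$, and let $h:=(f_k-\chi_k/4)_+$. Markov's inequality gives $\pi(h>0)\le4/\chi_k$, and $h^2\ge f_k^2-\chi_kf_k/2$ gives $\|h\|^2\ge\chi_k/2$. Lemma~\ref{lem:FK} applies with $p=4/\chi_k$, since $\gamma\log(\chi_k/2)\le\gamma\ell^2/m=\sigma^2\ell^2\le1$. It yields $\mathcal E(f_k)\ge\mathcal E(h)\ge\frac c2\chi_k\log(\chi_k/2)$, whence
\[
\log(\chi_{k+1}/2)\le(1-c/2)\log(\chi_k/2).
\]
Thus $\chi_k\le8$ after $\lceil\frac2c\log\log_4(\bar u_0/2)\rceil$ steps.

\textbf{Step 4 (down to $\eps^2$).}
Let $b$ be a median of $f_k$ under $\pi$. Lemma~\ref{lem:FK} with $p=1/2$ gives
\[
\mathcal E(f_k)\ge\mathcal E((f_k-b)_+)+\mathcal E((b-f_k)_+)\ge c\log4\,\|f_k-b\|^2\ge c\log4\cdot\chi_k .
\]
Hence $\chi_{k+1}\le4^{-c}\chi_k$, and $\lceil\frac1c\log_4(8/\eps^2)\rceil$ further steps suffice. The two counts add up to at most $K(t)$.
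\end{proof}

By Cauchy--Schwarz, Lemma~\ref{lem:mix} implies that for every $g\in L^2(\mu_t)$,
\begin{equation}\label{eq:CS}
\int|g-\E_{\mu_t}g|\;\dd\big|\mu_t^{K(t)}-\mu_t\big|\le\eps\sqrt{\V_{\mu_t}[g]} .
\end{equation}

\section{A variance bound and the precision posterior}\label{app:TI}

\subsection{Regularity of the tilted family}
Along an exponential tilt $\rho_s\propto e^{sh}\rho$, differentiation gives
\begin{equation}\label{eq:cov}
\frac{\dd}{\dd s}\E_{\rho_s}g=\Cov_{\rho_s}(g,h).
\end{equation}
We use this on finite sets, and for the family $\mu_t$ with $h=-R/2$ and $g$ of polynomial growth, where Gaussian tails justify differentiating under the integral. On a finite set, an indicator has standard deviation at most $\frac12$, and $h$ has standard deviation at most $\frac12\osc h$. Integrating \eqref{eq:cov} over $[0,1]$ therefore gives the known bound \citep[cf.][]{CF}
\begin{equation}\label{eq:osc}
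\TV(\softmax x,\softmax y)\le\tfrac14\osc(x-y).
\end{equation}

\begin{lemma}\label{lem:moments}
For all $t\ge0$, we have $\varphi'(t)=-\frac12\E_{\mu_t}R$, $\varphi''(t)=\frac14\V_{\mu_t}[R]$, and
\[
\E_{\mu_t}R\le R_1,\qquad \V_{\mu_t}[R]\le\frac{4\,\E_{\mu_t}R}{2/B+t}\le v .
\]
\end{lemma}

\begin{proof}
The identities follow by differentiation and \eqref{eq:cov}, and they show that $\E_{\mu_t}R$ decreases in $t$. Under $\mu_0$, each entry has mean zero by symmetry and variance at most $B/2$ by \eqref{eq:BL}, so $\E_{\mu_0}R\le R_1$. The variance bound is \eqref{eq:BL} for $R$, whose gradient vanishes on the unobserved entries and satisfies $|\nabla R|^2=4R$.
\end{proof}

\subsection{The thermodynamic integration step}
Draw $\tau\sim\nu_\star$ and round it to the grid point of its cell. This moves $\tau$ by at most $\tau_{\max}\delta/2$. Let $\bar\nu$ be the law of the rounded value.

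\begin{lemma}\label{lem:TI}
We have $\E\,\TV(\bar\nu,\nuTI)\le\mathcal T$.
\end{lemma}

\begin{proof}
Couple each $\bm L_{ij}$ maximally to an exact draw $\bm L^{\mathrm{ex}}_{ij}\sim\mu_{\tau_i}$, with the $QM$ pairs independent. Let $f^{\mathrm{ex}}$ be $\widehat f$ computed from the exact draws. By Lemma~\ref{lem:moments}, its mean is the vector $f$ with $f_i=\Lambda'(\tau_i)$. With $\bm\Lambda:=(\Lambda(\tau_q))_q$, we bound the four consecutive distances in the sequence
\[
\bar\nu,\qquad\softmax\bm\Lambda,\qquad\rho:=\softmax(Tf),\qquad
\rho^{\mathrm{ex}}:=\softmax(Tf^{\mathrm{ex}}),\qquad\nuTI
\]
by the four terms of $\mathcal T$.

\textbf{Step 1 (the grid).}
Let $\psi(s):=\Lambda(e^s)$. For $t=e^s\le\tau_{\max}$, Lemma~\ref{lem:moments} gives
\[
|\psi'(s)|=\Big|\frac N2-\frac t2\E_{\mu_t}R\Big|\le S,\qquad
|\psi''(s)|=\Big|\frac{t^2}4\V_{\mu_t}[R]-\frac t2\E_{\mu_t}R\Big|\le\frac t2\E_{\mu_t}R\le\frac{S^2}2,
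\]
where the last step uses $S^2\ge N\tau_{\max}R_1$. For $U$ uniform on $[-\delta/2,\delta/2]$, we have $\bar\nu(\tau_q)\propto\E e^{\psi(s_q+U)}$. The exponent is within $S^2\delta^2/16$ of $\Lambda(\tau_q)+\psi'(s_q)U$, and
\[
1\le\E e^{\psi'(s_q)U}=\E\cosh(\psi'(s_q)U)\le e^{S^2\delta^2/8}.
\]
So $\osc(\log\bar\nu-\bm\Lambda)\le S^2\delta^2/4$, and by \eqref{eq:osc} the first distance is at most $S^2\delta^2/16$.

\textbf{Step 2 (quadrature).}
On $[\tau_1,\tau_Q]$, Lemma~\ref{lem:moments} gives $|\Lambda''|\le L_f$. By Taylor's theorem at the two ends of $[\tau_i,\tau_{i+1}]$, the $i$th increment of $\bm\Lambda-Tf$ has absolute value at most $L_f(\tau_{i+1}-\tau_i)^2/2$. Summing gives $\osc(\bm\Lambda-Tf)\le L_f\Delta D/2$, so the second distance is at most $L_f\Delta D/8$.

\textbf{Step 3 (Monte Carlo noise).}
Write $(Ty)_q=\sum_iw_{qi}y_i$, where $0\le w_{qi}\le\Delta$ and $\sum_iw_{qi}\le D$. Each coordinate of $X:=T(f^{\mathrm{ex}}-f)$ is a sum of independent centered terms,
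\[
X_q=-\sum_{i,j}\frac{w_{qi}}{2M}\big(R(\bm L^{\mathrm{ex}}_{ij})-\E_{\mu_{\tau_i}}R\big).
\]
For $t,u\ge0$, the definition of $\varphi$ and the bound $\varphi''\le v/4$ give
\[
\log\E_{\mu_t}e^{-u(R-\E_{\mu_t}R)/2}=\varphi(t+u)-\varphi(t)-u\varphi'(t)\le\frac{vu^2}8 .
\]
Taking $u=w_{qi}/M$ and summing over $i$ and $j$, we get $\log\E e^{X_q}\le v\Delta D/(8M)$ for each $q$. Since $\rho$ is not random and $\E X_q=0$, Jensen's inequality yields
\[
\E\,\mathrm{KL}(\rho\|\rho^{\mathrm{ex}})
=\E\Big[\log\sum_q\rho_qe^{X_q}-\sum_q\rho_qX_q\Big]
\le\log\sum_q\rho_q\,\E e^{X_q}\le\frac{v\Delta D}{8M}.
\]
By Pinsker's inequality $\TV\le\sqrt{\mathrm{KL}/2}$, the third distance has mean at most $\frac14\sqrt{v\Delta D/M}$.

\textbf{Step 4 (inexact chains).}
Restricted to the event that they differ, $\bm L_{ij}$ and $\bm L_{ij}^{\mathrm{ex}}$ have as their laws the positive and negative parts of $\mu_{\tau_i}^{K(\tau_i)}-\mu_{\tau_i}$. Centering $R$ at $\E_{\mu_{\tau_i}}R$ and applying \eqref{eq:CS} gives $\E|R(\bm L_{ij})-R(\bm L^{\mathrm{ex}}_{ij})|\le\sqrt v\,\eps$. Summing absolute increments as in Step~2,
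\[
\E\osc\big(T\widehat f-Tf^{\mathrm{ex}}\big)\le\sum_iw_{Qi}\,\E|\widehat f_i-f^{\mathrm{ex}}_i|\le\frac{D\sqrt v\,\eps}2 .
\]
By \eqref{eq:osc}, the fourth distance has mean at most $D\sqrt v\,\eps/8$.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Theorems~\ref{thm:TV} and~\ref{thm:W1}}
Let $g$ be an indicator and $c:=1/2$, or let $g$ be $1$-Lipschitz and $c:=\sqrt{B/2}$. In both cases $\V_{\mu_t}[g]\le c^2$ for all $t$, in the second by \eqref{eq:BL}. By \eqref{eq:cov} and Lemma~\ref{lem:moments}, the function $J(t):=\E_{\mu_t}g$ is Lipschitz with constant $c\sqrt v/2$.

Let $\nu$ be any law on the grid. Replace $\mu_t^{K(t)}$ by $\mu_t$ using \eqref{eq:CS}, then $\nu$ by $\bar\nu$, and finally undo the rounding. This gives
\begin{align}
\big|\E_{\widehat\Pi[\nu]}g-\E_\Pi g\big|
&\le c\,\eps+\osc\big((J(\tau_q))_q\big)\,\TV(\bar\nu,\nu)+\frac{c\sqrt v}2\cdot\frac{\tau_{\max}\delta}2\label{eq:master}\\
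&\le c\,\eps+\frac{c\sqrt v}2\Big[\frac{\tau_{\max}\delta}2+D\,\TV(\bar\nu,\nu)\Big].\notag
\end{align}
The bracket does not depend on $g$. For $\nu=\nuTI$, its mean is at most $\mathcal W$ by Lemma~\ref{lem:TI}, so by Markov's inequality it is at most $\mathcal W/p$ with probability at least $1-p$. For $\nu=\E\nuTI$, it is at most $\mathcal W$ by convexity.

For indicators, $c\sqrt v/2=\sqrt{BR_1/8}$, and the supremum over $g$ gives Theorem~\ref{thm:TV}. For $1$-Lipschitz functions, $c\sqrt v/2=B\sqrt{R_1}/2$, and the supremum gives Theorem~\ref{thm:W1}. \qed

\subsection{Proof of Corollaries~\ref{cor:TV} and~\ref{cor:W1}}
Under the assumptions, $R_1$, $v$, $S$ and $L_f$ are $O(N)$, while $D=O(1)$ and $\delta,\Delta=O(1/Q)$. Given $\zeta\in(0,1)$, take $M=1$, $Q=\lceil N/\zeta^2\rceil$ and $\eps=\zeta/\sqrt N$. Then
\[
\mathcal T=O\Big(\frac{N^2}{Q^2}+\frac NQ+\sqrt{\frac NQ}+\sqrt N\,\eps\Big)=O(\zeta),\qquad\mathcal W=O(\zeta).
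\]
Also $1/\gamma(t)=O(d\max\{n_1^{1-2a},1\})$ and $\log\log\bar u_0(t)=O(\log(2d))$, uniformly over the grid. With the smallest allowed $K(t)$, the $Q+1$ chains therefore take $\widetilde O(Nd\max\{n_1^{1-2a},1\}/\zeta^2)$ steps in all.

When $g$ is an indicator, $J$ takes values in $[0,1]$, so the oscillation in \eqref{eq:master} is at most $1$. Hence
\[
\TV\big(\Pi,\widehat\Pi[\E\nuTI]\big)\le\frac{\eps}2+\mathcal T+\frac{\sqrt v\,\tau_{\max}\delta}8=O(\zeta),
\]
and Corollary~\ref{cor:TV} follows by taking $\zeta$ to be a small constant times $\eta$. Theorem~\ref{thm:W1} bounds the $W_1$ distance by $O(\sqrt N\zeta)$, so Corollary~\ref{cor:W1} follows by taking $\zeta$ to be a small constant times $\eta/\sqrt N$. \qed

\end{document}
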